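# Rational Persistent Homology Is Local on Average

Claude

*Autonomous unpublished manuscript*

## Abstract

Topological layers such as TOGL attach persistence tuples to the vertices and edges of a graph in order to give a graph neural network (GNN) global information. We show that, over the rationals, most of this information is local. For every finite simplicial complex, every filtration with values in $[0,1]$, and every fixed dimension $l$, the tuple of an $l$-simplex can be estimated from its $R$-hop neighbourhood with mean error $O(1/\log R)$. The bound depends on neither the size nor the degrees of the complex. In characteristic $p$ it grows by $O(1/\log p)$. Consequently, on bounded-degree graphs with vertex identifiers, any fixed network of message-passing layers and rational topological layers with finitely many filtration values agrees with a local algorithm at all but an $\varepsilon$-fraction of the vertices. For the vertex tuples of TOGL, the optimal error is $\Theta(1/R)$ over every field. Once triangles are filled in, locality has a price: estimating a normalised rational Betti number to within $\varepsilon$ can require reading a number of filtration values that is superpolynomial in $1/\varepsilon$.

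## 1 Introduction

A message-passing GNN with $R$ layers sees only the $R$-hop neighbourhood of a vertex. Persistent homology is a popular remedy. The layer TOGL of Horn et al. [16] learns vertex filtrations, computes their persistence diagrams, and returns each tuple to the vertex or edge that created it. Its authors prove that this exceeds the Weisfeiler–Lehman test, and they point to higher-dimensional features as a further source of expressivity.

Their separating example, two triangles versus a hexagon, suggests a finer question. To hide the same difference from $R$ layers of message passing with vertex identifiers, the cycles must have length of order $R$. The Betti numbers of the two graphs then differ by only $O(1/R)$ per vertex. Since TOGL gives every vertex its own tuple, we may ask whether this dilution is avoidable: *can a topological layer deliver non-local information to a constant fraction of a graph?*

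In dimension $0$, a counting argument rules this out, because there are few large components. Higher dimensions offer no such argument. Cycles overlap, and the boundary matrices of two-dimensional complexes already encode general sparse linear systems.

**Our contributions.** We prove that the answer is negative in every dimension for rational coefficients.

1. One explicit local rule recovers the tuples of all filtered complexes with mean error $O(1/\log R)$ in each fixed dimension, without any assumption on degrees (Theorem 1). This also localises persistence diagrams and the gradients of smooth losses (Corollary 1).
2. For the vertex tuples of TOGL, the optimal rate is $\Theta(1/R)$ (Theorem 2).
3. On bounded-degree graphs, stacking layers with finitely many filtration values does not escape locality (Theorem 3).
4. In the presence of triangles, no rule achieves the guarantee of Theorem 1 by reading only $\operatorname{poly}(1/\varepsilon)$ filtration values (Theorem 4).

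## 2 Background: Computational Topology

Let $K$ be a finite simplicial complex, for instance a graph or its clique complex. A *filtration* consists of a total order on the simplices, in which faces come first, and a function $f\colon K\to[0,1]$ that is non-decreasing along this order. We write $K_t=\{\sigma: f(\sigma)\le t\}$.

A vertex function $\varphi\colon V\to[0,1]$ induces a filtration. Order the vertices by $\varphi$, breaking any ties by identifiers. Put $f(\sigma)=\max_{v\in\sigma}\varphi(v)$, and let $\sigma<\tau$ if the last vertex of $\sigma\triangle\tau$ lies in $\tau$.

The *pivot* of a non-zero vector is the last coordinate in its support. Over a field $\mathbb F$, there is an upper unitriangular matrix $U$ such that the non-zero columns of $\partial U$ have distinct pivots. A simplex is a *destroyer* if its column in $\partial U$ is non-zero, and a *creator* otherwise. The pivot of a destroyer's column is a creator, and these two simplices are *partners*. None of this depends on the choice of $U$ [10, Chapter VII].

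**Notation.** We write $n_l$ for the number of $l$-simplices and $n=n_0$. Let $g(\sigma)$ be the $f$-value of the partner of $\sigma$, with $g(\sigma)=1$ if there is none. A creator thus carries the tuple $(f(\sigma),g(\sigma))$, and a destroyer the tuple $(g(\sigma),f(\sigma))$. TOGL closes essential classes at $\max f$; we use the constant $1$. For a fixed $l$, let $\mathcal C$ be the set of $l$-dimensional creators, and $\mathcal P_t$ the set of $l$-simplices with a partner in $K_t$. Then

$$g(\sigma)=\int_0^1 \mathbf 1[\sigma\notin\mathcal P_t]\,dt. \tag{1}$$

The *$R$-neighbourhood* of a vertex $v$ is the subcomplex induced on the vertices within graph distance $R$ of $v$, together with its order, filtration values, and any vertex attributes. A rule is *$R$-local* if its value at $\sigma$ is determined by the $R$-neighbourhood of any one vertex of $\sigma$, with $\sigma$ marked. A set is $R$-local if its indicator is.

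On the clique complex of a graph with distinct identifiers, $R+1$ rounds of message passing with unrestricted message and update functions can evaluate any $R$-local rule [20]. The injective vertex functions assumed by TOGL are themselves such identifiers.

## 3 Related Work

Learnable filtrations were introduced by Hofer et al. [15] and turned into a layer by Horn et al. [16]. Buffelli et al. [5] add clique information. The expressivity of these methods has been studied through the pairs of graphs they distinguish [4, 17], whereas we study approximation uniformly over all graph sizes. Adams and Moy [1] survey evidence that persistence measures local geometry, and Yan et al. [24] approximate persistence diagrams of graphs empirically by GNNs.

Closest to our work are Lück's approximation theorem [21] and Elek's proof that real Betti numbers of bounded-degree complexes are testable [12]. Both control small eigenvalues through the integrality of a determinant, an idea on which we build. Laws of large numbers are known for Betti numbers of sparse random complexes [19] and for diagrams of stationary point processes [14]. Apers et al. [2] estimate Betti numbers from powers of the Laplacian, assuming a spectral gap.

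These results concern totals, such as the number of classes. Theorem 1 identifies *which* simplices create classes and when each class dies, for an arbitrary order. It also allows the typical degree to grow without bound. Its field comparison gives an average-error counterpart to the exact field-independence criterion of Obayashi and Yoshiwaki [22].

We borrow several further ideas. Degree reduction combines the sunflower argument of Erdős and Rado [13] with random pinning of coordinates, as used for sparse random matrices [7]. Hadamard's inequality was applied to boundary matrices by Kalai [18]. The upper bound in Theorem 2 is the component exploration of Chazelle et al. [6]. Theorem 4 combines an encoding of linear systems in the spirit of Edelsbrunner and Parsa [11] with multiplication by parity [23], isolating polynomials [3], and Laplace noise [9].

## 4 Locality of Topological Layers

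In the following statement, $p$ is the characteristic of $\mathbb F$, and the term $1/\log p$ is omitted in characteristic zero.

**Theorem 1.** *For every $l\ge0$ there is a constant $c_l$ with the following property. For every $R\ge2$ there are $R$-local rules $\widehat{\mathcal C}$, $\widehat{\mathcal P}_t$ and $\widehat g$ such that, for every filtered complex, every field, and every $t\in[0,1]$,*

$$|\mathcal C\triangle\widehat{\mathcal C}|\le\varepsilon_l n_l,\qquad |\mathcal P_t\triangle\widehat{\mathcal P}_t|\le\varepsilon_l n_l,\qquad \sum_{\dim\sigma=l}|g(\sigma)-\widehat g(\sigma)|\le\varepsilon_l n_l,$$

*where*

$$\varepsilon_l=c_l\Big(\frac1{\log R}+\frac1{\log p}\Big).$$

*Proof sketch.* The sets $\mathcal C$ and $\mathcal P_t$ are built from pivot sets of subspaces spanned by sparse integer vectors. We first split these vectors locally until every coordinate occurs in few of them. This enlarges the span only slightly. We then place a unit of heat on a coordinate and let it diffuse among the *later* coordinates only. Some heat remains forever exactly when the coordinate is not a pivot. A determinant identity shows that, for most coordinates, the two cases separate within $R$ steps. Appendices A and B give the full proof. ∎

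The rules do not depend on the field. Letting $R\to\infty$ therefore shows that the tuples over $\mathbb F_p$ and over $\mathbb Q$ differ by $O(1/\log p)$ on average, in every filtered complex.

**Complexity and limitations.** Error $\varepsilon$ is reached at radius $\exp(O(1/\varepsilon))$. The theorem thus describes large graphs and is not a practical replacement for matrix reduction. We do not know whether this radius is optimal for $l\ge1$. The bound is vacuous for small primes, so we make no claim about $\mathbb Z_2$ beyond the graph features of Theorem 2. Finally, all guarantees are averages. A few exceptional tuples can carry global information, and a sum readout can detect them. Our results are therefore consistent with the separation in [16].

### 4.1 Diagrams, Embeddings & Gradients

**Corollary 1.** *In the setting of Theorem 1, the following hold.*

1. *The points $(f(\sigma),\max\{f(\sigma),\widehat g(\sigma)\})$, taken over all $l$-simplices, form a diagram within $1$-Wasserstein distance $\varepsilon_ln_l$ of the $l$th persistence diagram, with essential classes closed at $1$.*
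2. *Let $\psi\colon[0,1]^2\to[-1,1]$ be $1$-Lipschitz. The outputs $\mathbf 1[\sigma\in\mathcal C]\,\psi(f(\sigma),g(\sigma))$ have $R$-local estimates with total error at most $2\varepsilon_ln_l$.*
3. *Let the filtration come from an injective $\varphi\colon V\to(0,1)$. Suppose that both partial derivatives of $\psi$ are bounded by $1$ and $1$-Lipschitz. Then the gradient of $\mathcal L(\varphi)=\sum_{\sigma\in\mathcal C}\psi(f(\sigma),g(\sigma))$ has an $R$-local estimate with $\ell^1$-error at most $2\varepsilon_ln_l+2\varepsilon_{l+1}n_{l+1}$.*

Thus both the output of a topological layer and its training signal are local on average. For bounded degree and fixed $\varepsilon$, the rational diagram can be approximated to Wasserstein error $\varepsilon n$ with $O(n)$ arithmetic operations and comparisons.

### 4.2 Expressive Power

TOGL uses only the tuples of vertices and the set of edges that create cycles. For these features the rate improves.

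**Theorem 2.** *Let $R\ge2$ and let the field be arbitrary. For $l=0$, Theorem 1 holds with $\varepsilon_0=1/R$. The creator edges can be identified by an $R$-local rule with at most $n/R$ errors. Conversely, every $R$-local estimate of $g$ on vertices has mean error at least $1/(16(R+1))$ on some graph of degree two with an injective vertex function.*

We now consider networks on graphs with distinct, ordered vertex identifiers, built from two kinds of layers.

- A *local layer* applies any rule of fixed radius. Message passing is an example.
- A *topological layer* computes $k$ values $\varphi_1(v),\dots,\varphi_k(v)$ from the feature of each vertex. For each induced filtration of the clique complex, it labels every simplex by its creator status, $f$, and $g$. It then updates each vertex by an arbitrary function of its feature and the labels of the simplices containing it.

A topological layer is *quantised* if the $\varphi_i$ take values in a fixed finite subset of $[0,1]$. No continuity is assumed of any layer.

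**Theorem 3.** *Fix $\Delta$ and a network of local layers and quantised topological layers over $\mathbb Q$. There is a constant $C$ such that, for every $R\ge2$, some $R$-local rule reproduces the output of the network exactly at all but $Cn/\log R$ vertices, on every graph of maximum degree at most $\Delta$.*

*Proof sketch.* Changing the input of a layer at $m$ vertices changes its output at $O(m)$ vertices. We may therefore replace the topological layers one at a time using Theorem 1. See Appendix B. ∎

In particular, the node classification accuracy of such a network can be matched to within $\varepsilon$, on every graph, by unrestricted message passing whose depth is independent of $n$.

### 4.3 The Price of Higher Dimensions

On bounded-degree graphs, sampling vertices and exploring their components estimates $\beta_0(K_t)/n$ to within $\varepsilon$ from $O(\varepsilon^{-3})$ filtration values. Since $\beta_l(K_t)=|(\mathcal C\cap K_t)\setminus\mathcal P_t|$, Theorem 1 gives a query bound independent of $n$ for every rational Betti number. This bound cannot be made polynomial.

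**Theorem 4.** *There are constants $c>0$ and $\Delta$ such that, for every sufficiently small $\varepsilon>0$, there is a graph of maximum degree at most $\Delta$ whose clique complex $K$ is two-dimensional and has the following property. Let $l\in\{1,2\}$. Suppose that a randomised algorithm knows $K$, adaptively queries a vertex function $\varphi\colon V\to\{0,1\}$, and estimates $\beta_l(K_0;\mathbb Q)$ to within $\varepsilon n$ with probability at least $2/3$ for every $\varphi$. Then its worst-case number of queries is at least*

$$\exp\Big(\frac{c}{\sqrt\varepsilon\,\log(1/\varepsilon)}\Big).$$

*Proof sketch.* The filtration encodes an integer function on a Boolean cube. Two Walsh–Hadamard transforms turn the question of whether this function has low degree into a large gap in Betti numbers. Adding a random low-degree polynomial hides the answer from any small set of queries. See Appendix C. ∎

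## 5 Conclusion

Over the rationals, a neighbourhood of bounded radius approximately determines the persistence tuple of most simplices, in every fixed dimension and at any degree. On bounded-degree graphs, the same holds for networks of quantised topological layers. The advantage of such layers over message passing with identifiers is therefore one of efficiency, or else it concerns a small fraction of the graph. Theorem 4 shows that higher-dimensional features can be far more expensive to reproduce than connected components. Determining the optimal radius in dimensions $l\ge1$ is left for future work.

## References

1. H. Adams and M. Moy. Topology applied to machine learning: from global to local. arXiv:2103.05796.
2. S. Apers, S. Gribling, S. Sen, and D. Szabó. A (simple) classical algorithm for estimating Betti numbers. *Quantum*, 2023.
3. J. Aspnes, R. Beigel, M. Furst, and S. Rudich. The expressive power of voting polynomials. *Combinatorica*, 1994.
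4. R. Ballester and B. Rieck. On the expressivity of persistent homology in graph learning. arXiv:2302.09826.
5. D. Buffelli, F. Soleymani, and B. Rieck. CliquePH: higher-order information for graph neural networks through persistent homology on clique graphs. arXiv:2409.08217.
6. B. Chazelle, R. Rubinfeld, and L. Trevisan. Approximating the minimum spanning tree weight in sublinear time. *SIAM J. Comput.*, 2005.
7. A. Coja-Oghlan, A. Ergür, P. Gao, S. Hetterich, and M. Rolvien. The rank of sparse random matrices. *SODA*, 2020.
8. D. Cohen-Steiner, H. Edelsbrunner, and D. Morozov. Vines and vineyards by updating persistence in linear time. *SoCG*, 2006.
9. C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
10. H. Edelsbrunner and J. Harer. *Computational Topology: An Introduction*. AMS, 2010.
11. H. Edelsbrunner and S. Parsa. On the computational complexity of Betti numbers: reductions from matrix rank. *SODA*, 2014.
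12. G. Elek. Betti numbers are testable. arXiv:0907.5302.
13. P. Erdős and R. Rado. Intersection theorems for systems of sets. *J. London Math. Soc.*, 1960.
14. Y. Hiraoka, T. Shirai, and K. D. Trinh. Limit theorems for persistence diagrams. *Ann. Appl. Probab.*, 2018.
15. C. Hofer, F. Graf, B. Rieck, M. Niethammer, and R. Kwitt. Graph filtration learning. *ICML*, 2020.
16. M. Horn, E. De Brouwer, M. Moor, Y. Moreau, B. Rieck, and K. Borgwardt. Topological graph neural networks. *ICLR*, 2022.
17. J. Immonen, A. Souza, and V. Garg. Going beyond persistent homology using persistent homology. *NeurIPS*, 2023.
18. G. Kalai. Enumeration of $\mathbb Q$-acyclic simplicial complexes. *Israel J. Math.*, 1983.
19. S. Kanazawa. Law of large numbers for Betti numbers of homogeneous and spatially independent random simplicial complexes. *Random Structures Algorithms*, 2022.
20. A. Loukas. What graph neural networks cannot learn: depth vs width. *ICLR*, 2020.
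21. W. Lück. Approximating $L^2$-invariants by their finite-dimensional analogues. *Geom. Funct. Anal.*, 1994.
22. I. Obayashi and M. Yoshiwaki. Field choice problem in persistent homology. *Discrete Comput. Geom.*, 2023.
23. R. Smolensky. Algebraic methods in the theory of lower bounds for Boolean circuit complexity. *STOC*, 1987.
24. Z. Yan, T. Ma, L. Gao, Z. Tang, Y. Wang, and C. Chen. Neural approximation of graph topological features. *NeurIPS*, 2022.

## A Pivots of Sparse Systems

We first prove a weak version of locality, which assumes bounded degree, and then remove this assumption.

Let $E$ be a totally ordered set of $N$ coordinates, and let $s\ge2$. An *$s$-sparse system* is a set $\mathcal V$ of non-zero vectors in $\{0,\pm1\}^E$, each of *weight* (support size) at most $s$. A vector *passes through* the coordinates of its support. The *degree* of a coordinate is the number of vectors passing through it. Two coordinates are adjacent if some vector passes through both.

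A decision at $e\in E$ is *$r$-local* if it depends only on the vectors passing through coordinates within distance $r$ of $e$, and on the order of their supports.

For a subspace $W\subseteq\mathbb F^E$, let $\operatorname{piv}W$ be the set of pivots of its non-zero vectors. Gaussian elimination gives $|\operatorname{piv}W|=\dim W$. Hence

$$W\subseteq W'\ \Longrightarrow\ \operatorname{piv}W\subseteq\operatorname{piv}W'\ \text{ and }\ |\operatorname{piv}W'\setminus\operatorname{piv}W|=\dim W'/W. \tag{2}$$

We write $\operatorname{piv}_{\mathbb F}\mathcal V$ for the pivot set of the $\mathbb F$-span of $\mathcal V$. If the columns of a matrix span $W$, then $e\in\operatorname{piv}W$ exactly when row $e$ is not in the span of the later rows.

**Theorem 5 (Locality of pivots, weak version).** *Let $\mathcal V$ be $s$-sparse with all degrees at most $D$, and let $L>sD$ be an integer. An $L$-local rule, depending only on $s$, $D$ and $L$, identifies $\operatorname{piv}_{\mathbb Q}\mathcal V$ with at most*

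$$\frac{4N\log(s+1)}{\log(L/(sD))}$$

*errors.*

*Proof.* We may work over $\mathbb R$ and assume $\mathcal V\neq\emptyset$. Let $M$ be the matrix with columns $\mathcal V$, and denote its rows by $m_e$. Let $W$ be its column space, $P=\operatorname{piv}W$, and $\rho=|P|$. Put $\Theta=sD$.

Let $A_e$ be the Gram matrix of the rows $m_{e'}$ with $e'\ge e$. Its absolute row sums are at most $\Theta$, so its spectrum lies in $[0,\Theta]$. Let $\mu_e$ be its spectral probability measure at the unit vector $e$. Define

$$h_e=\big[(I-A_e/\Theta)^L\big]_{ee}=\int(1-\lambda/\Theta)^L\,d\mu_e(\lambda),\qquad \eta=\sqrt{\Theta/L}<1.$$

The rule declares $e$ a pivot if $h_e<\eta$. Expanding the matrix power as a sum over walks shows that it is $L$-local.

*Step 1: the two cases.* The kernel of $A_e$ consists of the vectors of $W^\perp$ supported on coordinates $\ge e$. Thus $\mu_e(\{0\})$ depends only on $W$, and it is positive exactly when $e\notin P$.

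For $e\notin P$, put $\kappa_e=1/\mu_e(\{0\})\ge1$. For $e\in P$, let $d_e>0$ be the squared distance from $m_e$ to the span of the later rows. Let $A_{>e}$ be $A_e$ with row and column $e$ removed. For $x>0$, the Schur complement formula gives

$$\phi_e(x):=\frac{\det(xI+A_e)}{\det(xI+A_{>e})}=\Big(\int\frac{d\mu_e(\lambda)}{x+\lambda}\Big)^{-1}=\min_{z_e=1}\ z^\top(xI+A_e)z .$$

Let $x\downarrow0$. For $e\notin P$, the integral shows that $\phi_e(x)/x\to\kappa_e$. For $e\in P$, the minimum shows that $\phi_e(x)\to d_e$, so $\int\lambda^{-1}d\mu_e=1/d_e$. Since $(1-\lambda/\Theta)^L\le\Theta/(L\lambda)$ on $(0,\Theta]$, we obtain

$$h_e\ge1/\kappa_e\quad(e\notin P),\qquad h_e\le\eta^2/d_e\quad(e\in P).$$

A misclassified non-pivot therefore has $\kappa_e>1/\eta$, and a misclassified pivot has $d_e\le\eta$.

*Step 2: counting errors.* Let $B$ consist of $\rho$ columns of $M$ that form a basis of $W$. This choice is used only in the analysis. The matrix $B$ gives the same $P$ and $\kappa_e$ as $M$. Its squared distances $d_e^B$ satisfy $d_e^B\le d_e$, because deleting columns projects the rows orthogonally.

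The product $\prod_{e\in P}d_e^B$ is the Gram determinant of the pivot rows of $B$, which is a positive integer. Each $d_e^B$ is at most the squared norm of its row. Thus

$$\prod_{e\in P}d_e^B\ge1,\qquad \sum_{e\in P}d_e^B\le s\rho. \tag{3}$$

The functions $\phi_e$ associated with $B$ multiply to

$$\det(xI+BB^\top)=x^{N-\rho}\det(xI+B^\top B).$$

Divide by $x^{N-\rho}$, let $x\downarrow0$, and apply Hadamard's inequality:

$$\prod_{e\in P}d_e^B\prod_{e\notin P}\kappa_e=\det(B^\top B)\le s^\rho.$$

By (3), $\prod_{e\notin P}\kappa_e\le s^\rho$. Hence at most $\rho\log s/\log(1/\eta)$ non-pivots are misclassified.

If $a$ pivots are misclassified, then (3) and the AM–GM inequality give

$$1\le\prod_{e\in P}d_e^B\le\eta^a\prod_{e\in P}(1+d_e^B)\le\eta^a(1+s)^\rho.$$

So $a\le\rho\log(s+1)/\log(1/\eta)$. Adding the two bounds proves the theorem. ∎

The next lemma reduces an arbitrary system to one of bounded degree. The number of vectors plays no role in it.

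**Lemma 1.** *Let $T\ge2$ be an integer. Every $s$-sparse system $\mathcal V$ can be transformed into an $s$-sparse system $\mathcal V'$ such that:*

1. *all degrees in $\mathcal V'$ are at most $(2sT)^s$;*
2. *the rational span of $\mathcal V'$ contains that of $\mathcal V$, with codimension at most $2sT^{-1/s}N$;*
3. *every support in $\mathcal V'$ is contained in a support in $\mathcal V$, and the vectors of $\mathcal V'$ passing through a coordinate are determined $s$-locally.*

*Proof.* Write $c\prec v$ if $c$ is the restriction of $v$ to a non-empty proper subset of its support. Start with $\mathcal V_s=\mathcal V$, and process $j=s,s-1,\dots,2$.

At stage $j$, call $c$ *heavy* if there are $T$ vectors $v_1,\dots,v_T\succ c$ of weight $j$ in $\mathcal V_j$ whose *petals* $v_i-c$ have pairwise disjoint supports. Remove every weight-$j$ vector $v$ that has a heavy $c\prec v$. In its place, insert $c$ and $v-c$ for every such $c$. Call the resulting set $\mathcal V_{j-1}$, and put $\mathcal V'=\mathcal V_1$. All vectors inserted at stage $j$ have weight below $j$.

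*Property 1.* We claim that a non-zero vector $c$ of weight $j-i$ is a restriction of at most $(2sT)^i$ weight-$j$ vectors of $\mathcal V'$. This is clear for $i=0$.

For $i\ge1$, choose among these vectors a maximal family with disjoint petals. It has fewer than $T$ members, since otherwise $c$ would have been heavy and the family removed. Its petals cover fewer than $sT$ coordinates, and by maximality the petal of every vector under consideration meets one of them. Each such vector therefore extends one of at most $2sT$ vectors of weight $j-i+1$. The claim follows by induction.

Taking $c$ to be a signed unit vector bounds each degree by $\sum_{j=1}^s2(2sT)^{j-1}\le(2sT)^s$.

*Property 2.* Let $W_j$ be the span of $\mathcal V_j$. Then $W_{j-1}$ is spanned by $W_j$ and the heavy vectors of stage $j$. Choose heavy vectors $c_1,\dots,c_m$ that form a basis of $W_{j-1}/W_j$.

Let $Z\subseteq E$ contain each coordinate independently with probability $\delta=T^{-1/s}$. If one of the $T$ petals of $c_i$ is supported in $Z$, then $c_i\in W_j+\mathbb Q^Z$. The petals are disjoint, so this happens with probability at least $1-(1-\delta^s)^T\ge1/2$.

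The $c_i$ are independent modulo $W_j$, so at most $|Z|$ of them lie in $W_j+\mathbb Q^Z$. Taking expectations gives $m/2\le\delta N$. Summing over the stages proves the bound.

*Property 3.* Supports only shrink. The vectors of $\mathcal V_{j-1}$ passing through $e$ are determined by the vectors of $\mathcal V_j$ passing through $e$ and its neighbours. There are $s-1$ stages. ∎

We also need to compare fields.

**Lemma 2.** *For every $s$-sparse system and every prime $p$,*

$$|\operatorname{piv}_{\mathbb Q}\mathcal V\ \triangle\ \operatorname{piv}_{\mathbb F_p}\mathcal V|\le N\frac{\log s}{\log p}.$$

*Proof.* Denote the two sets by $P$ and $P'$, and their sizes by $\rho$ and $\rho'$. Integer vectors that are independent modulo $p$ are independent over $\mathbb Q$. We may therefore extend an $\mathbb F_p$-basis chosen from $\mathcal V$ to a $\mathbb Q$-basis chosen from $\mathcal V$. The columns of the resulting matrix $B$ span the required space over both fields.

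Insert the rows of $B$ from last to first. Track the covolume of the lattice they generate, measured in its own span and starting from $1$.

- A row $e\in P$ multiplies the covolume by $\sqrt{d_e^B}$.
- A row $e\notin P$ divides it by the order $i_e$ of that row modulo the previous lattice. If $p\nmid i_e$, the row depends on the later rows modulo $p$. So $p\mid i_e$ whenever $e\in P'\setminus P$.

The final lattice has full rank in $\mathbb Z^\rho$, and its reduction modulo $p$ has dimension $\rho'$. Its covolume is thus at least $p^{\rho-\rho'}$. By (3) and AM–GM,

$$p^{|P'\setminus P|+\rho-\rho'}\le\prod_{e\in P}\sqrt{d_e^B}\le s^{\rho/2}.$$

The exponent on the left equals $|P\setminus P'|$, which is at least $|P'\setminus P|$. The lemma follows. ∎

**Theorem 6 (Locality of pivots, strong version).** *For every $s\ge2$ there is a constant $C_s$ such that, for every $r\ge2$, one $r$-local rule identifies $\operatorname{piv}_{\mathbb F}\mathcal V$ with at most $C_sN(1/\log r+1/\log p)$ errors, for every $s$-sparse system and every field.*

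*Proof.* Pivot sets are unchanged by field extension, so by Lemma 2 it suffices to treat $\mathbb Q$. By enlarging $C_s$, we may assume that $r$ is large in terms of $s$. Put

$$L=r-s,\qquad T=\big\lfloor L^{1/(2s)}/(4s)\big\rfloor,\qquad D=(2sT)^s.$$

Then $sD\le(4sT)^s\le\sqrt L$. Apply Lemma 1, and then apply Theorem 5 to $\mathcal V'$. The combined rule is $r$-local by Property 3. By (2), it makes at most

$$2sT^{-1/s}N+\frac{8N\log(s+1)}{\log L}$$

errors. For fixed $s$, this is $O(N/\log r)$. ∎

## B Locality of Topological Layers: Proofs

**Proof of Theorem 1.** We may assume $R\ge3$. Orient every simplex by the order of its vertices. Let $B_t$ be the space of $l$-boundaries of $K_t$, and $Z$ the space of $l$-cycles of $K$. Let $Z_t$ be the space of $l$-chains of $K$ whose boundary is supported in $K_t$. We use the following form of the pairing lemma [8]:

$$\mathcal C=\operatorname{piv}Z,\qquad \mathcal P_t=\operatorname{piv}B_t\ \cup\ (\operatorname{piv}Z_t\setminus\operatorname{piv}Z). \tag{4}$$

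To verify it, note that $K_t$ is an initial segment of the order. The non-zero columns of $\partial U$ indexed by its $(l+1)$-simplices form a basis of $B_t$ with distinct pivots. So $\operatorname{piv}B_t$ is the set of creators with a partner in $K_t$.

Next, a chain with pivot $\sigma$ is a combination of columns of $U$ up to $\sigma$, with a non-zero coefficient on column $\sigma$. If $\sigma$ is a destroyer, the boundary of this chain is non-zero and has a pivot no earlier than the partner of $\sigma$, since distinct pivots cannot cancel. Column $\sigma$ of $U$ attains equality. If $\sigma$ is a creator, that column is a cycle. Thus $\operatorname{piv}Z=\mathcal C$, and $\operatorname{piv}Z_t$ consists of $\mathcal C$ and the destroyers with a partner in $K_t$. This proves (4).

All three pivot sets come from $(l+2)$-sparse systems.

- For $B_t$, the coordinates are the $l$-simplices. The vectors are the boundaries of the $(l+1)$-simplices of $K_t$.
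- For $Z$, the coordinates are the $l$-simplices, *followed by* all their $(l-1)$-faces. The vectors are $\sigma+\partial\sigma$. A non-zero vector $c+\partial c$ has an $l$-simplex as its pivot exactly when $\partial c=0$. The pivots among the $l$-simplices are therefore $\operatorname{piv}Z$.
- For $Z_t$, add to the preceding system the unit vectors of those $(l-1)$-faces that lie in $K_t$.

Each system has at most $(l+2)n_l$ coordinates, and each vector is supported on the faces of one simplex. An $(R-1)$-local decision in one of these systems is therefore $R$-local in $K$.

Apply Theorem 6 to each system and substitute the results into (4). This gives $\widehat{\mathcal C}$ and $\widehat{\mathcal P}_t$ with the required errors. Finally, put

$$\widehat g(\sigma)=\int_0^1\mathbf 1[\sigma\notin\widehat{\mathcal P}_t]\,dt.$$

The integrand is a step function determined by the $R$-neighbourhood. By (1),

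$$\sum_\sigma|g(\sigma)-\widehat g(\sigma)|\le\int_0^1|\mathcal P_t\triangle\widehat{\mathcal P}_t|\,dt\le\varepsilon_ln_l. \qquad ∎$$

**Proof of Corollary 1.** The points $(f(\sigma),\max\{f(\sigma),g(\sigma)\})$ form the true diagram together with some points on the diagonal. Matching points by their simplex proves part 1.

For part 2, replacing $\mathcal C$ by $\widehat{\mathcal C}$ costs at most $\varepsilon_ln_l$, and so does replacing $g$ by $\widehat g$.

For part 3, the order and the pairing are constant near an injective $\varphi$. Hence

$$\frac{\partial\mathcal L}{\partial\varphi(v)}=\sum_\sigma\partial_1\psi(f(\sigma),g(\sigma))+\sum_\tau\partial_2\psi(g(\tau),f(\tau)).$$

Here $\sigma$ ranges over the $l$-dimensional creators, and $\tau$ over the $(l+1)$-dimensional destroyers, whose last vertex is $v$. Each simplex contributes to only one vertex. Apply the argument of part 2 in dimensions $l$ and $l+1$. ∎

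**Proof of Theorem 2.** Every vertex is a creator. A vertex lies in $\mathcal P_t$ exactly when it lies in $K_t$ and is not the first vertex of its component. Let $\widehat{\mathcal P}_t$ consist of $\mathcal P_t$ and all vertices in components of $K_t$ with more than $R$ vertices. This set is $R$-local and has one error per large component, hence at most $n/R$ errors. Integrate over $t$ as before.

For an edge, consider the graph formed by all vertices and all earlier edges. Declare the edge a destroyer if one endpoint lies in a component that has fewer than $R$ vertices and does not contain the other endpoint. This rule is $R$-local. It errs only when the edge merges two components that both have at least $R$ vertices. A component of this size arises from two components below this size at most $n/R$ times, because each vertex takes part in at most one such event. Every error reduces the number of large components by one, so there are at most $n/R$ errors.

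For the lower bound, let $n=4R+4$, and compare two cycles of length $n/2$ with one cycle of length $n$. In each graph, assign $n$ fixed distinct values from $(0,1/(2n))$ to the vertices uniformly at random. All $R$-neighbourhoods are paths with the same distribution of values, so $\sum_v\widehat g(v)$ has the same expectation in both graphs. However, $\sum_vg(v)$ is at least $2$ in the first graph and at most $3/2$ in the second. Some instance therefore has total error at least $1/4=n/(16(R+1))$. ∎

Theorem 3 needs one further observation.

**Lemma 3.** *Let two orders on $E$ agree outside $S\subseteq E$, and let $W+\mathbb F^S=W'+\mathbb F^S$. Then the pivot sets of $W$ in the first order and of $W'$ in the second differ in at most $2|S|$ coordinates.*

*Proof.* In either order, the pivot set of the common sum consists of $S$ and the pivots of its projection to $E\setminus S$. By (2), each of the two pivot sets is obtained from this set by deleting at most $|S|$ elements. ∎

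**Proof of Theorem 3.** Implied constants depend only on $\Delta$ and the network. Each vertex lies in at most $2^\Delta$ simplices.

First, changing the input of a layer at $m$ vertices changes its output at $O(m)$ vertices. This is clear for a local layer. For a topological layer, let $S$ consist of all faces of simplices that contain a changed vertex, so that $|S|=O(m)$. Pivots do not depend on orientations, so we may orient by identifiers for both inputs. In each of the three systems above, the vectors that change are supported in $S$, and the order outside $S$ is unchanged. By Lemma 3 and (4), each of $\mathcal C$ and $\mathcal P_t$ changes at $O(m)$ simplices. By quantisation, finitely many values of $t$ determine $g$. Only $O(m)$ labels, and hence $O(m)$ outputs, change.

Now replace every topological layer by an $R'$-local one. It uses $\widehat{\mathcal C}$ for creator status. For $g(\sigma)$, it uses the least admissible filtration value $t$ with $\sigma\in\widehat{\mathcal P}_t$, or $1$ if there is none. By Theorem 1, on any input this layer agrees with the exact layer at all but $O(n/\log R')$ vertices.

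Let $m_i$ count the vertices at which the two networks differ after layer $i$. Then $m_0=0$ and

$$m_i\le O(m_{i-1})+O(n/\log R').$$

The number of layers is fixed, so the final error is $O(n/\log R')$ and the total radius is $O(R')$. For large $R$, take $R'$ to be a suitable constant fraction of $R$. Smaller $R$ are covered by enlarging $C$. ∎

## C The Price of Higher Dimensions: Proof

Let $d$ be a large integer, and put

$$m=d^2,\qquad N=2^m,\qquad a=(m-d)/2-1.$$

Let $\mathrm{Pol}_j$ be the space of functions $\{0,1\}^m\to\mathbb Q$ of degree at most $j$. It is spanned by the characters $\chi_S(y)=(-1)^{\sum_{i\in S}y_i}$ with $|S|\le j$. By the central limit theorem, $\dim\mathrm{Pol}_a=\Omega(N)$. Write $\chi=\chi_{\{1,\dots,m\}}$.

**A dimension gap.** For $x\colon\{0,1\}^m\to\mathbb Z$, let

$$H_x=\{u\in\mathrm{Pol}_a: xu\in\mathrm{Pol}_{a+d}\}.$$

If $x\in\mathrm{Pol}_d$, then $H_x=\mathrm{Pol}_a$. If $x\in\chi+\mathrm{Pol}_d$, then $u\in H_x$ forces $\chi u\in\mathrm{Pol}_{a+d}$. But $\chi u$ involves only characters of degree at least $m-a>a+d$, so $H_x=0$.

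**A sparse linear system.** Suppose that $|x(y)|<N^4$ for all $y$. We describe $H_x$ by homogeneous equations in the variables $u(y)$ and in auxiliary variables that are determined by $u$.

1. Compute the Walsh–Hadamard transform of $u$ by the $m$-layer butterfly circuit. Set its coefficients of degree above $a$ to zero.
2. For each $y$, compute $u_i=2^iu(y)$ for $0\le i\le4m$ by doubling. Impose $w_i=u_i$ if binary digit $i$ of $x(y)+N^4$ is $1$, and $w_i=0$ otherwise. Compute $w(y)=\sum_iw_i-u_{4m}=x(y)u(y)$ by running sums.
3. Compute the transform of $w$. Set its coefficients of degree above $a+d$ to zero.

List both alternatives for every digit. Call the alternatives not selected by $x$ *inactive*, and all other equations *active*. The list is independent of $x$ and has $O(mN)$ variables and equations. Each equation has at most three variables, with coefficients in $\{\pm1,\pm2\}$, and each variable occurs $O(1)$ times. The solution space of the active equations is isomorphic to $H_x$.

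**The complex.** Take an oriented circle for each variable. For each listed equation $\sum_ic_iz_i=0$, take an oriented sphere with one hole per variable, and attach its $i$th boundary to the circle of $z_i$ by a covering map of degree $c_i$.

Triangulate these pieces using a fixed finite list of models, and subdivide barycentrically a bounded number of times. This gives a two-dimensional clique complex $K$ of bounded degree with $n=O(mN)$ vertices. In each piece, mark a vertex whose closed star is a disc in the interior of that piece.

Let $\varphi$ be $1$ on the marked vertices of inactive equations and $0$ elsewhere. Then $K_0$ is obtained by puncturing the inactive pieces. A rational $2$-cycle has a constant coefficient on each oriented piece, and this coefficient vanishes on punctured pieces. A combination of the remaining pieces is a cycle exactly when the corresponding combination of equations is zero. Hence

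$$\beta_2(K_0;\mathbb Q)=\#\text{active equations}-\#\text{variables}+\dim H_x.$$

The first two terms do not depend on $x$. Neither do $\beta_0(K_0)$ and the Euler characteristic of $K_0$, because the number of punctures is fixed. Both $\beta_1$ and $\beta_2$ therefore differ by $\Omega(n/d^2)$ between the cases $x\in\mathrm{Pol}_d$ and $x\in\chi+\mathrm{Pol}_d$. Choose $d=\Theta(\varepsilon^{-1/2})$ so that this gap exceeds $2\varepsilon n$. Each query to $\varphi$ can be answered with at most one query to $x$.

It remains to hide the case from the algorithm. Put $J=\lceil\log_2m\rceil+1$ and $q=e^{d/(8J)}$.

**Lemma 4.** *For large $d$ and every $Y\subseteq\{0,1\}^m$ with $|Y|\le q$, there is a multilinear integer polynomial of degree at most $d$ that agrees with $\chi$ on $Y$ and whose coefficients have $\ell^1$-norm at most $N^2$.*

*Proof.* Fix $y\in Y$. Choose $j\in\{1,\dots,J\}$ uniformly, and let $S$ contain each coordinate independently with probability $2^{-j}$. The affine function

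$$\lambda(z)=1-|\{i\in S:z_i\ne y_i\}|$$

equals $1$ at $y$. Its coefficients are integers of $\ell^1$-norm at most $2m+1$.

Let $z$ differ from $y$ in $h\ge1$ coordinates. One value of $j$ satisfies $1/4<h2^{-j}\le1/2$. For this value,

$$\Pr[\lambda(z)=0]=h2^{-j}(1-2^{-j})^{h-1}\ge1/8.$$

A product of $d$ independent such functions is therefore non-zero at $z$ with probability at most $(1-1/(8J))^d\le1/q$. By a union bound, some product vanishes on all of $Y\setminus\{y\}$.

Multiply this product by $\chi(y)$, sum over $y\in Y$, and reduce using $z_i^2=z_i$. The coefficient norm is at most $N(2m+1)^d$, which is at most $N^2$ for large $d$. ∎

**Proof of Theorem 4.** For $b\in\{0,1\}$, draw

$$x(y)=b\chi(y)+\sum_{|S|\le d}\xi_S\prod_{i\in S}y_i,$$

where the $\xi_S$ are independent integers with $\Pr[\xi_S=j]$ proportional to $e^{-|j|/(10N^2)}$. Since $\mathbb E|\xi_S|\le10N^2$, Markov's inequality applied to $1+\sum_S|\xi_S|$ gives $\max|x|<N^4$ with probability at least $1-11/N$. If a queried value is out of range, we answer the corresponding query to $\varphi$ with $0$.

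An algorithm as in the theorem therefore identifies $b$ with probability at least $2/3-11/N$ under either distribution. Its two transcript distributions must have total variation distance at least $1/3-22/N$.

Suppose that it makes at most $q$ queries, and fix its random choices. Each transcript of queries to $x$ is an event that prescribes the values of $x$ on a set $Y$ with $|Y|\le q$. By Lemma 4, changing $b$ has the same effect on $x|_Y$ as shifting $\xi$ by an integer vector of $\ell^1$-norm at most $N^2$. Such a shift changes the probability of every event by a factor between $e^{-1/10}$ and $e^{1/10}$.

The total variation distance is thus at most $1-e^{-1/10}<1/10$, and this persists after averaging over the algorithm's random choices. For large $d$ this is a contradiction. The algorithm needs more than

$$q=\exp\big(\Omega(d/\log d)\big)$$

queries, and $d=\Theta(\varepsilon^{-1/2})$ gives the stated bound. ∎
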